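\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diff}{\,\mathrm{d}}

\title{The number of clusters in self-attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tokens processed by many self-attention layers are observed to gather in a few clusters, whose number does not grow with the length of the prompt. We prove this for multi-head dynamics with layer-dependent weights, in any dimension, under an arbitrarily small random perturbation of the weights and a normalization condition on the layers. No symmetry, sign or rank condition is imposed on the query and key matrices. After $O(\log n)$ layers, $n$ tokens have with high probability split permanently into at most $N$ clusters, where $N$ does not depend on $n$. The clusters shrink exponentially fast, and every self-attention matrix is exponentially close to a matrix of rank at most $N$. A continuum of tokens also concentrates on $N$ points. For scalar values and identically distributed heads with positive query-key forms, the largest possible number of clusters is given by a packing problem. For tied weights, we bound the number of leaders when there are sufficiently many generic heads, and show that with two heads neither the tokens nor the self-attention matrices need converge.
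\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\part{Introduction and main results}

\section{Introduction}

A Transformer \cite{Vas} moves $n$ tokens $x_1,\dots,x_n\in\R^d$ through a sequence of layers. Each layer adds to every token some weighted averages of all the tokens, one for each of its $H$ heads:
\begin{equation}\label{e:orig}
x_i^{k+1}=x_i^k+\sum_{h=1}^H V_h^k\sum_{j=1}^n P^k_{h,ij}\,x_j^k,
\qquad
P^k_{h,ij}=\frac{e^{\langle Q_h^kx_i^k,K_h^kx_j^k\rangle}}{\sum_{\ell=1}^n e^{\langle Q_h^kx_i^k,K_h^kx_\ell^k\rangle}} .
\end{equation}
Here $k\ge0$ is the layer, $Q_h^k,K_h^k\in\R^{d'\times d}$ are the query and key matrices, $V_h^k\in\R^{d\times d}$ is the value matrix, and $P_h^k$ is the \emph{self-attention matrix}. We call the initial sequence of tokens the \emph{prompt}.

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR23} set out to explain two observations about such dynamics: tokens gather around a few \emph{leaders}, and self-attention matrices have approximately low rank. For one head with constant weights, $V=I_d$ and $Q^\top K\succ0$, they proved that each rescaled token converges to the origin or to a point on the boundary of a convex polytope. This polytope may have $n$ vertices, in which case no two tokens come together. Their experiments suggest much more, namely that the number of clusters and the rank of the self-attention matrix are small and insensitive to $n$. They proved this for $d=1$. They left open the cases of several heads, of general query and key matrices and of feed-forward layers, as well as the rate of convergence.

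Our aim is to bound the number of clusters, and the rank, independently of $n$. For one head with constant weights there is no such bound (Proposition \ref{p:examples}). We show that a bound appears as soon as the weights fluctuate from one layer to the next, however slightly. The reason is that a leader must attend to itself in every layer. If its query fluctuates, it must be the preferred key for a whole region of queries, and there is room for only boundedly many disjoint regions of a given size.

The solutions of \eqref{e:orig} may grow exponentially, and as in \cite{GLPR23} we rescale them. We work with the more general dynamics
\begin{equation}\label{e:dyn}
z_i^{k+1}=f^k\Big(z_i^k+\sum_{h=1}^H V_h^k\sum_{j=1}^nP^k_{h,ij}\,z_j^k\Big),
\qquad
P^k_{h,ij}=\frac{e^{\beta_k\langle q_h^k(z_i^k),z_j^k\rangle}}{\sum_{\ell=1}^n e^{\beta_k\langle q_h^k(z_i^k),z_\ell^k\rangle}},
\end{equation}
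where $q_h^k(z):=(K_h^k)^\top(Q_h^kz+b_h^k)$ and $b_h^k\in\R^{d'}$ is the query bias. The map $f^k:\R^d\to\R^d$ stands for normalization and for a feed-forward layer. Set
\[
\alpha_k:=\sum_{h=1}^H\|V_h^k\|,\qquad R_k:=\prod_{l<k}(1+\alpha_l).
\]
If $x_i^k$ solves \eqref{e:orig}, then $z_i^k=x_i^k/R_k$ solves \eqref{e:dyn}, with the same self-attention matrices, for
\begin{equation}\label{e:special}
b_h^k=0,\qquad f^k(z)=\frac{z}{1+\alpha_k},\qquad \beta_k=R_k^2 .
\end{equation}

\subsection{Organization of the paper and summary of contributions}
Part 1 contains the statements, which are summarized in Table \ref{tab}.
\smallskip

\noindent{\it (i)} In {\bf Section \ref{s:main}} we state the main result. For randomly perturbed weights, the tokens form at most $N$ clusters after $O(\log n)$ layers, and all later self-attention matrices have approximate rank at most $N$. All but a small fraction of the tokens are clustered after $O(\log\log n)$ layers, and this second statement extends to a continuum of tokens.
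\smallskip

\noindent{\it (ii)} In {\bf Section \ref{s:leaders}} we turn to deterministic weights and scalar values. We give a criterion for the limiting convex hull to be a polytope with a bounded number of vertices. It holds for almost all tied weights with $H\ge 2d-1$. We also show that the multi-head iteration of \cite[Section 12]{GLPR23} need not converge.
\smallskip

\noindent{\it (iii)} In {\bf Section \ref{s:packing}} we consider independent and identically distributed heads. Every token then converges, and the largest possible number of clusters is given by a packing problem.

{\small
\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
\textbf{Value}&\textbf{Key and query}&\textbf{Conclusion}&\textbf{Reference}\\
\midrule
any, under (A2)&any, plus small noise&$\le N$ clusters, rank $\le N$&Theorems \ref{t:main}, \ref{t:meanfield}\\
scalar&tied, generic, $H\ge2d-1$&boundedly many leaders&Theorem \ref{t:leaders}\\
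scalar&tied, positive, $H=2$&convergence can fail&Proposition \ref{p:examples}\\
scalar&i.i.d., positive&packing bound&Theorem \ref{t:packing}
\end{tabular}
\medskip
\caption{The results of this paper. No bound depends on $n$.}\label{tab}
\end{table}}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $|E|$ for Lebesgue measure, $e_1,\dots,e_d$ for the canonical basis, and $[n]=\{1,\dots,n\}$. The set of token positions at layer $k$ is $A_k$, and $\K_k:=\conv(A_k)$. The support function and the Gaussian width of a compact set $A$ are
\[
\psi_A(u):=\max_{z\in A}\langle u,z\rangle,\qquad w(A):=\int\psi_A\diff\gamma,
\]
where $\gamma$ is the standard Gaussian measure. Convergence of compact sets refers to the Hausdorff distance.

\subsection{Related work}

\subsubsection{Convex hulls and leaders}
The rescaling, the shrinking of the convex hull and the fact that limiting vertices attend to themselves come from \cite{GLPR23}. Alcalde, Fantuzzi and Zuazua \cite{AFZ} proved convergence for discrete hardmax dynamics with a constant positive definite query-key matrix. Alcalde, Geshkovski and Ruiz-Balet \cite{AGR} related these dynamics to the Frank--Wolfe method, and obtained exponential convergence when the initial vertices already attend to themselves. These papers are the closest to ours. They treat one head, and their polytopes may have as many vertices as there are tokens.

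\subsubsection{Dynamics on the sphere}
When tokens are projected on the sphere and the temperature is fixed, the basic model collapses to one cluster; see \cite{GLPR25,Rig} and, in the mean-field limit at high temperature, \cite{CLPR}. Several clusters appear there as metastable states \cite{GKPR}, whose number is studied in \cite{BPA,KPR}. When $d$ is proportional to $n$, the number of clusters can be of order $n$ \cite{GYC}. Multi-head versions are considered in \cite{RST,Pen}, where the questions are consensus and gradient structure.

\subsubsection{Random weights}
The papers \cite{FSEML,KGR,ABMSR} study weights drawn independently in each layer, as at initialization, through scaling limits on the sphere, and ask whether the tokens collapse. We work instead in the spirit of smoothed analysis \cite{ST}. The weights are arbitrary, the noise is small, and many clusters can survive forever.

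\subsubsection{Random dynamical systems}
For independent compositions of random diffeomorphisms or homeomorphisms, local contraction is known to lead to finitely many random attracting points \cite{LJ,Mal}. Synchronization for some discontinuous maps is proved in \cite{GK}. Our use of the pigeonhole principle follows this tradition. Here, however, the maps depend on the tokens, and their Lipschitz constants blow up with $k$. The main work is to prove a form of local contraction that is uniform over all configurations.

\section{Clustering toward a bounded number of points}\label{s:main}

The prompt is deterministic and the weights may be random. We fix a filtration $(\F_k)$ such that $V_h^k$ and $\beta_k$ are $\F_k$-measurable, while $q_h^k$ and $f^k$ are $\F_{k+1}$-measurable. Thus $A_k$ is $\F_k$-measurable.

\begin{definition}\label{d:adm}
Let $M\ge1$, $a\in(0,1]$ and $\varepsilon\ge0$, and let $\Ball$ be the closed ball of radius $M$ centered at $0$. The dynamics \eqref{e:dyn} is \emph{$(M,a,\varepsilon)$-admissible} if the following hold almost surely, for all $k$ and $h$.
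\begin{itemize}
\item[(A1)] We have $A_k\subset\Ball$, $M^{-1}\le\alpha_k\le M$ and $e^{k/M}\le\beta_k\le e^{Mk}$. The map $q_h^k$ is $M$-Lipschitz and sends $A_k$ into $\Ball$.
\item[(A2)] $\Lip(f^k)\le(1+\varepsilon)/(1+\alpha_k)$.
\item[(A3)] For each $z\in A_k$, the conditional law of $q_h^k(z)$ given $\F_k$ assigns mass at most $M|E|^a$ to every Borel set $E\subset\R^d$.
\end{itemize}
\end{definition}

Neither the heads nor the layers are required to be independent.

\begin{theorem}[Boundedly many clusters, and low rank]\label{t:main}
For all $d,H,M,a$ there exist an integer $N$ and constants $\varepsilon,c,C>0$ with the following property. Consider any $(M,a,\varepsilon)$-admissible dynamics with $n\ge2$ tokens, and any integer $k_0\ge C\log n$. With probability at least $1-e^{-ck_0}$, there is a partition of $[n]$ into at most $N$ classes such that
\[
\|z_i^k-z_{i'}^k\|\le e^{-ck}\qquad\text{and}\qquad\sum_{j=1}^n\big|P^k_{h,ij}-P^k_{h,i'j}\big|\le e^{-ck}
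\]
for all $k\ge k_0$, all $h\in[H]$, and all $i,i'$ in the same class.
\end{theorem}

Each $P_h^k$ is therefore within $e^{-ck}$, in the $\ell^\infty$ operator norm, of a stochastic matrix of rank at most $N$. Letting $k_0\to\infty$, we also see that the equivalence relation $\|z_i^k-z_j^k\|\to0$ has almost surely at most $N$ classes. The next statement gives two concrete settings for the theorem.

\begin{proposition}[Perturbed weights are admissible]\label{p:noise}
Take any bounded deterministic sequences $Q_h^k,K_h^k,V_h^k,b_h^k$ with $\inf_k\alpha_k>0$, and let $\beta_k=R_k^2$. Fix $\sigma,\varrho>0$. Add to the entries of all $Q_h^k$ and $K_h^k$ independent variables uniformly distributed in $[-\sigma,\sigma]$. There exists $M$ such that, for every $n$, every $\varepsilon\geq0$ and every prompt in the unit ball, the dynamics is $(M,\frac1{d+1},\varepsilon)$-admissible in each of the following cases.
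\begin{itemize}
\item[(a)] The entries of $b_h^k$ are perturbed in the same way, and $f^k(z)=g^k(z/(1+\alpha_k))$, where $g^k$ is any $(1+\varepsilon)$-Lipschitz map sending the unit ball into itself.
\item[(b)] The relations \eqref{e:special} hold, and there is a unit vector $\varphi$ such that $(V_h^k)^\top\varphi=\|V_h^k\|\varphi$ for all $k,h$ and $\langle\varphi,z_i^0\rangle\ge\varrho$ for all $i$.
\end{itemize}
\end{proposition}

Case (b) is the original iteration \eqref{e:orig}. There $\|z_i^k\|\ge\varrho$ for all $k$, so the directions $x_i^k/\|x_i^k\|$ also cluster. The condition on the values holds for positive multiples of the identity. After a linear change of coordinates, it also holds for the value matrices of \cite[Theorems 4.2 and 5.2]{GLPR23}.

\begin{remark}[On the assumptions]
Condition (A2) divides the tokens by nearly the largest growth factor that a layer can produce. For value matrices unrelated to one another this may shrink the whole cloud to a point, and there is then a single cluster. The theorem has most content when the cloud does not collapse. Section \ref{s:packing} shows that many clusters can persist, and Proposition \ref{p:examples} shows that (A3) cannot be dropped.
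\end{remark}

We may also take as prompt a compactly supported probability measure $\mu_0$. The dynamics is then $\mu_{k+1}=(F^k)_\#\mu_k$, with $A_k:=\supp\,\mu_k$ and
\begin{equation}\label{e:mf}
F^k(z):=f^k\Big(z+\sum_{h}V_h^ky_h^k(z)\Big),\qquad
y_h^k(z):=\frac{\int e^{\beta_k\langle q_h^k(z),x\rangle}x\diff\mu_k(x)}{\int e^{\beta_k\langle q_h^k(z),x\rangle}\diff\mu_k(x)} .
\end{equation}
For $n\ge2$, we call $\mu_0$ \emph{$n$-regular} if every ball of radius $\rho\le1$ centered in $A_0$ has mass at least $\rho^d/n$. The empirical measure of any $n$ tokens is $n$-regular, and for it \eqref{e:mf} reduces to \eqref{e:dyn}. A density which is supported and bounded below on a convex body is $n$-regular for some $n$.

\begin{theorem}[Concentration on $N$ atoms]\label{t:meanfield}
For all $d,H,M,a$ there exist $N$ and $\varepsilon,c,C>0$ such that, for any $(M,a,\varepsilon)$-admissible dynamics with an $n$-regular prompt and any $k\ge0$,
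\[
\E\inf_{\#\supp\,\nu\le N}W_1(\mu_k,\nu)\le C(\log n)\,e^{-ck}.
\]
Here $\nu$ ranges over probability measures and $W_1$ is the Wasserstein distance.
\end{theorem}

Both theorems are proved in Sections \ref{s:prelim}--\ref{s:proofmain}, and rest on an alternative for a single layer. If $\K_k$ is close to a polytope with few vertices, then attention is nearly constant around most queries. Two nearby tokens then receive nearly the same update, and $f^k$ brings them closer. Otherwise, some extreme point of $\K_k$ is selected by too few queries to survive, and the Gaussian width drops by a definite amount in expectation. Among any $N+1$ tokens, two are always near each other. A product of the minimal distance and the width therefore decays in both cases.

\section{Leaders for deterministic weights}\label{s:leaders}

We now consider \eqref{e:orig} with $V_h^k=\alpha_h^kI_d$ and $\alpha_h^k>0$, rescaled as in \eqref{e:special}. We call this the \emph{scalar dynamics}. With $B_h^k:=(K_h^k)^\top Q_h^k$, it reads
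\begin{equation}\label{e:scalar}
F^k(z)=\frac1{1+\alpha_k}\Big(z+\sum_h\alpha_h^k\,y_h^k(z)\Big),\qquad q_h^k(z)=B_h^kz .
\end{equation}
In this section and the next, the prompt may surround the origin. For a compact set $\B$ of $d\times d$ matrices, define
\[
\varsigma(\B):=\min_{\|u\|=\|e\|=1}\ \max_{B\in\B}|\langle Bu,e\rangle| .
\]

\begin{theorem}[Boundedly many leaders]\label{t:leaders}
Consider the scalar dynamics with $M^{-1}\le\alpha_h^k\le M$ and $\|B_h^k\|\le M$, and with a prompt that is $n$-regular for some $n$. Let $\B$ be the set of all accumulation points of the $H$ sequences $(B_h^k)_{k\ge0}$. Then $\K_k$ decreases to a compact convex set $\K$, and every extreme point $v$ of $\K$ satisfies
\begin{equation}\label{e:self}
\langle Bv,v-v'\rangle\ge0\qquad\text{for all }B\in\B,\ v'\in\K .
\end{equation}
If $\varsigma(\B)>0$, then $\K$ is a polytope with at most $(1+2M/\varsigma(\B))^d$ nonzero vertices. If the weights do not depend on $k$ and $H\ge2d-1$, then $\varsigma(\B)>0$ for almost every choice of $(Q_h,K_h)_{h\in[H]}$, whatever the head size $d'\ge1$.
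\end{theorem}

The theorem concerns the vertices only. The second example below shows that the other tokens need not settle. It gives a negative answer to the question of convergence of the self-attention matrix for the multi-head iteration in \cite[Section 12]{GLPR23}.

\begin{proposition}[Two obstructions for tied weights]\label{p:examples}
Consider the scalar dynamics with weights independent of $k$.
\begin{itemize}
\item[(i)] Let $d=2$, $H=1$ and $Q=K=V=I_2$. For every $n\ge2$, some prompt of $n$ tokens on the unit circle has $n$ distinct limits.
\item[(ii)] Let $d=4$, $H=2$, $n=5$ and $V_1=V_2=\Delta t\,I_4$, where $\Delta t>0$ is arbitrary. There are symmetric matrices $B_1,B_2\succ0$ and a nonempty open set of prompts for which none of $z_5^k$, $P_1^k$, $P_2^k$ converges.
\end{itemize}
\end{proposition}

Both statements are proved in Section \ref{s:proofleaders}.

\section{Clusters and sphere packings}\label{s:packing}

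The constant $N$ given by the proof of Theorem \ref{t:main} is large. When all heads have the same law, we can say how many clusters actually occur. Call $S\subset\R^d\setminus\{0\}$ a \emph{$\B$-packing} if $\langle Bv,v-v'\rangle\ge0$ for all $B\in\B$ and all distinct $v,v'\in S$. Call it \emph{strict} if all these inequalities are strict. Let $N(\B)$ be the largest cardinality of a $\B$-packing.

\begin{theorem}[The number of clusters]\label{t:packing}
Consider the scalar dynamics with $\alpha_h^k$ independent of $k$. Let the matrices $B_h^k$ be independent, with a common law that has a bounded density and compact support $\B$. Suppose that $\langle Bu,u\rangle>0$ for all $B\in\B$ and $u\ne0$. Then $N(\B)<\infty$, and the following hold.
\begin{itemize}
\item[(i)] For every finite prompt, almost surely, each token converges to $0$ or to a vertex of $\K$. There are at most $N(\B)$ nonzero limits.
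\item[(ii)] If $S$ is a strict $\B$-packing and $n\ge\#S$, then every prompt in some nonempty open subset of $(\R^d)^n$ has almost surely at least $\#S$ nonzero limits.
\end{itemize}
\end{theorem}

The proof is in Section \ref{s:proofpacking}. As an example, let $\B=\{B:\|B-I_d\|\le\sigma\}$ with $0<\sigma<1$. The packing condition becomes $\langle v,v-v'\rangle\ge\sigma\|v\|\|v-v'\|$. In the triangle $0vv'$, the angles at $v$ and $v'$ are then at most $\arccos\sigma$, so the angle at $0$ is at least $2\arcsin\sigma$. For unit vectors the converse holds too. Hence \emph{$N(\B)$ is the largest size of a spherical code in $\mathbb S^{d-1}$ with minimal angle $2\arcsin\sigma$}. This is a step function of $\sigma$, and by (ii) the bound in (i) is attained whenever $\sigma$ is not one of its jumps.

For $\sigma=\frac12$ the bound is the kissing number. For fixed $d$ it is of order $\sigma^{-(d-1)}$ as $\sigma\to0$. Codes of this order exist inside any fixed spherical cap. Thus arbitrarily many clusters can persist in admissible dynamics, provided the noise is small enough.

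\part{Proofs}

\section{Preliminaries}\label{s:prelim}

In Sections \ref{s:prelim}--\ref{s:proofmain}, except in the proof of Proposition \ref{p:noise}, the constants $c,C$ depend only on $d,H,M,a$ and may change from line to line. We always take $\varepsilon\le1/(2M)$, so that (A1) and (A2) give
\begin{equation}\label{e:lambda}
\Lip(f^k)\le\lambda:=\frac{1+1/(2M)}{1+1/M}<1 .
\end{equation}

\subsection{Softmax is close to a maximum}

\begin{lemma}\label{l:accuracy}
Assume (A1), and that $\Lip(f^k)\le1$ for all $k$. If the prompt is $n$-regular, then for $z\in A_k$ and $q=q_h^k(z)$ we have $y_h^k(z)\in\K_k$ and
\[
\langle q,y_h^k(z)\rangle\ge\psi_{A_k}(q)-\delta_k,\qquad\delta_k:=C(\log n)e^{-k/(2M)} .
\]
For a prompt of $n$ tokens, $\delta_k$ may be replaced by $(\log n)/\beta_k$.
\end{lemma}

\begin{proof}
Let $Z=\int e^{\beta_k\langle q,x\rangle}\diff\mu_k(x)$. The point $y=y_h^k(z)$ is the mean of the probability measure $Z^{-1}e^{\beta_k\langle q,\cdot\rangle}\mu_k$, so it lies in $\K_k$. The relative entropy of this measure with respect to $\mu_k$ is nonnegative, which means that $\beta_k\langle q,y\rangle\ge\log Z$. For $n$ tokens, $Z\ge e^{\beta_k\psi_{A_k}(q)}/n$, and the last assertion follows.

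In general, the derivative of $y$ in $q$ is $\beta_k$ times a covariance matrix of norm at most $M^2$. So $\Lip(F^k)\le Ce^{Mk}$, and $F^{k-1}\circ\dots\circ F^0$ is $L_k$-Lipschitz with $L_k=e^{C(k^2+1)}$. This map sends $A_0$ onto $A_k$. Hence every ball of radius $1/\beta_k$ centered in $A_k$ has $\mu_k$-mass at least $(L_k\beta_k)^{-d}/n$. Centering it at a maximizer of $\langle q,\cdot\rangle$ gives
\[
\log Z\ge\beta_k\psi_{A_k}(q)-M-\log n-d\log(L_k\beta_k).
\]
We divide by $\beta_k\ge e^{k/M}$ to conclude.
\end{proof}

Given points $z_1,\dots,z_n$, we say that $q$ is \emph{$\theta$-generic} if $|\langle q,z_j-z_\ell\rangle|\ge\theta\|z_j-z_\ell\|$ for all $j,\ell$.

\begin{lemma}\label{l:generic}
Let $q$ be $\theta$-generic, and let $\|q'-q\|\le\xi\theta$ with $\xi\le\frac12$. Let $p$ and $p'$ be the probability vectors proportional to $(e^{\beta\langle q,z_j\rangle})_j$ and $(e^{\beta\langle q',z_j\rangle})_j$. Then
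\[
\|p-p'\|_1\le2n\xi,\qquad\Big\|\sum_j(p_j-p_j')z_j\Big\|\le\frac{3\log n}{\beta\theta}.
\]
\end{lemma}

\begin{proof}
Let $z_*$ maximize $\langle q,\cdot\rangle$ among the $z_j$. Set $g_j=\beta\langle q,z_*-z_j\rangle$ and $g'_j=\beta\langle q',z_*-z_j\rangle$. Then $g_j\ge\beta\theta\|z_*-z_j\|$ and $|g_j'-g_j|\le\xi g_j$. It follows that $|e^{-g_j}-e^{-g_j'}|\le\xi g_je^{-g_j/2}\le\xi$. Since $\sum_je^{-g_j}\ge1$, normalizing gives the first bound.

The entropy bound in the proof of Lemma \ref{l:accuracy} gives $\sum_jp_jg_j\le\log n$. Hence $\|z_*-\sum_jp_jz_j\|\le(\log n)/(\beta\theta)$. The same holds for $p'$, with the same $z_*$ and with $\theta/2$ in place of $\theta$.
\end{proof}

\subsection{Gaussian width}
The functional $w$ is continuous, monotone and additive for Minkowski sums, and $w(A)=w(\conv A)$. We use the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} in the following form: for every compact set $A$ and every Lipschitz map $f:A\to\R^d$,
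\begin{equation}\label{e:SF}
w(f(A))\le\Lip(f)\,w(A).
\end{equation}

\begin{lemma}\label{l:injective}
Let $\K$ be compact and convex, and let $V\ne0$ be a matrix with $w(V\K)=\|V\|w(\K)$. Then $V$ is injective on $\K$.
\end{lemma}

\begin{proof}
Suppose that $Ve=0$ for a unit vector $e$ parallel to a nontrivial segment in $\K$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Then $V=V\pi$, so $w(V\K)\le\|V\|w(\pi\K)$. For $u\perp e$ and $t\in\R$, convexity gives $\psi_\K(u+te)+\psi_\K(u-te)\ge2\psi_\K(u)$. This inequality is strict for large $|t|$, because $\psi_\K(e)+\psi_\K(-e)>0$. Integrating against $\gamma$ gives $w(\pi\K)<w(\K)$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{p:noise}}
In both cases the tokens stay in the unit ball, so (A1) holds for large $M$, and (A2) is immediate. In case (b), $\langle\varphi,z_i^{k+1}\rangle$ is a convex combination of the numbers $\langle\varphi,z_j^k\rangle$. So $\|z_i^k\|\ge\varrho$ for all $k$.

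Let $\F_k$ be generated by the noise in the layers before $k$. Condition on $\F_k$ and fix $z\in A_k$. The first coordinate $p$ of $Q_h^kz+b_h^k$ has a uniformly bounded density. This comes from the noise in $b_h^k$ in case (a), and from the noise in $Q_h^k$ in case (b). Condition further on $Q_h^k$, on $b_h^k$, and on all rows of $K_h^k$ except the first. Then $q_h^k(z)$ is a constant plus $p$ times that row, so its density is at most $(2\sigma|p|)^{-d}$. For all $t>0$ we obtain
\[
\PP(q_h^k(z)\in E\mid\F_k)\le Ct+(2\sigma t)^{-d}|E|,
\]
with $C$ depending on $d,\sigma,\varrho$. Optimizing in $t$ gives (A3) with $a=1/(d+1)$.\qed

\section{A Lyapunov function for one layer}\label{s:layer}

Conditionally on $\F_k$, the $k$-th layer has the following structure, by Lemma \ref{l:accuracy}.

\begin{definition}
A \emph{layer of accuracy $\delta>0$} consists of
\begin{itemize}
\item a compact set $A\subset\Ball$, with convex hull $\K$ and support function $\psi$;
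\item matrices $V_1,\dots,V_H$ with $\alpha:=\sum_h\|V_h\|\in[M^{-1},M]$;
\item random $M$-Lipschitz maps $q_h:A\to\Ball$ with $\PP(q_h(z)\in E)\le M|E|^a$ for all $z\in A$ and all Borel sets $E$;
\item random continuous maps $y_h:A\to\K$ with $\langle q_h(z),y_h(z)\rangle\ge\psi(q_h(z))-\delta$.
\end{itemize}
We set $G(z):=z+\sum_hV_hy_h(z)$.
\end{definition}

Since $G(A)\subset\K+\sum_hV_h\K$, inequality \eqref{e:SF} gives
\begin{equation}\label{e:wG}
w(G(A))\le(1+\alpha)w(A).
\end{equation}
Set $m:=\lceil M^{1/a}|\Ball|\rceil$. We say that $\K$ is \emph{$\tau$-polyhedral} if it lies within Hausdorff distance $\tau$ of a polytope with at most $m$ vertices.

\subsection{A hull that is not polyhedral loses width}

\begin{lemma}\label{l:shrink}
For every $\tau>0$ there exists $\eta=\eta(\tau,d,H,M,a)>0$ such that the following holds. For any layer of accuracy $\delta\le\eta$ whose hull is not $\tau$-polyhedral,
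\[
\E\,w(G(A))\le(1+\alpha)(w(A)-\eta).
\]
\end{lemma}

\begin{proof}
Suppose not. For each integer $\ell\ge1$, take a layer that violates the statement with $\eta=1/\ell$. Let $V_\ell,q_\ell,y_\ell$ be the data of a head of this layer whose value matrix has the largest norm. Along a subsequence, $\K_\ell\to\K$ and $V_\ell\to V$, with $\|V\|\ge1/(MH)$. We show that $\K$ is a polytope with at most $m$ vertices, which is a contradiction.
\smallskip

\noindent\textbf{Step 1. Near equality in \eqref{e:wG}.} For $u\in\R^d$, define
\[
\Delta_\ell(u):=\min_{z\in A_\ell}\Big\{\big[\psi_\ell(u)-\langle u,z\rangle\big]+\big[\psi_\ell(V_\ell^\top u)-\langle V_\ell^\top u,y_\ell(z)\rangle\big]\Big\}.
\]
Both brackets are nonnegative. Bounding the other heads as in \eqref{e:wG}, we find
\[
(1+\alpha_\ell)w(A_\ell)-\E\,w(G_\ell(A_\ell))\ge\int\E\Delta_\ell\diff\gamma+\big[\|V_\ell\|w(\K_\ell)-w(V_\ell\K_\ell)\big].
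\]
The left side is at most $(1+M)/\ell$, and both terms on the right are nonnegative. Hence $w(V\K)=\|V\|w(\K)$, and $V$ is injective on $\K$ by Lemma \ref{l:injective}. Along a further subsequence, $\E\Delta_\ell(u)\to0$ for almost every $u$.
\smallskip

\noindent\textbf{Step 2. Large normal cones.} Support functions are differentiable almost everywhere. So for almost every $u$, the function $\langle u,\cdot\rangle$ has a unique maximizer $v$ on $\K$ and a unique maximizer on $V\K$. By injectivity, $\langle V^\top u,\cdot\rangle$ then has a unique maximizer $v'=v'(u)$ on $\K$. Fix such a $u$, for which also $\E\Delta_\ell(u)\to0$. Let $z_\ell$ maximize $\langle u,\cdot\rangle$ on $A_\ell$. This point is deterministic, and $z_\ell\to v$. For $\theta\ge0$, set
\[
E_\theta(v'):=\{q\in\Ball:\ \psi_\K(q)-\langle q,v'\rangle\le\theta\}.
\]

Let $\theta>0$, and let $z$ attain the minimum defining $\Delta_\ell(u)$. By compactness and uniqueness of the maximizers, $z$ is as close to $v$ as we wish, and $y_\ell(z)$ to $v'$, provided that $\Delta_\ell(u)$ is small enough and $\ell$ is large enough. Moreover,
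\[
\|q_\ell(z)-q_\ell(z_\ell)\|\le M\|z-z_\ell\|,\qquad\psi_\ell(q_\ell(z))-\langle q_\ell(z),y_\ell(z)\rangle\le1/\ell .
\]
So there is $\theta'>0$ such that, for large $\ell$, the inequality $\Delta_\ell(u)\le\theta'$ implies $q_\ell(z_\ell)\in E_\theta(v')$. The probability of that inequality tends to $1$, whence $M|E_\theta(v')|^a\ge1$. Letting $\theta\downarrow0$ gives $|E_0(v')|\ge M^{-1/a}$.
\smallskip

\noindent\textbf{Step 3. Counting.} For distinct $v',v''\in\K$, the intersection $E_0(v')\cap E_0(v'')$ lies in the hyperplane $(v'-v'')^\perp$. Thus, for $u$ outside a null set, $v'(u)$ belongs to a fixed set $S$ with at most $m$ elements. The support functions of $V\K$ and $VS$ agree almost everywhere, so $V\K=V\conv(S)$. By injectivity, $\K=\conv(S)$.
\end{proof}

\subsection{On a polyhedral hull, attention is nearly locally constant}
We measure the variation of attention at scale $t>0$ by the discrete Laplacian
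\[
D_t(q):=\frac1{t^2}\sum_{l=1}^d\big[\psi(q+te_l)+\psi(q-te_l)-2\psi(q)\big].
\]
Each term of the sum is nonnegative.

\begin{lemma}\label{l:osc}
Let $y,y'\in\K$ satisfy $\langle q,y\rangle\ge\psi(q)-\delta$ and $\langle q',y'\rangle\ge\psi(q')-\delta$, where $\|q'-q\|_1\le t/2$. Then
\[
\|y-y'\|\le2\sqrt d\,\big(tD_t(q)+3\delta/t\big).
\]
\end{lemma}

\begin{proof}
The function $g(p):=\psi(q+p)-\langle q+p,y\rangle$ is convex and nonnegative, and $g(0)\le\delta$. Hence $g(\pm te_l)\le g(te_l)+g(-te_l)\le t^2D_t(q)+2\delta$. By convexity, the same bound holds for $g(p)$ whenever $\|p\|_1\le t$. For $p=q'-q\pm\frac t2e_l$, we also have
\[
g(p)\ge\langle q+p,y'-y\rangle\ge-\delta\pm\tfrac t2\langle e_l,y'-y\rangle .
\]
This bounds each coordinate of $y'-y$ by $2(tD_t(q)+3\delta/t)$.
\end{proof}

\begin{lemma}\label{l:laplacian}
For all $t>0$, we have $\int_\Ball D_t\le C$. If $\K$ is $\tau$-polyhedral with $\tau\le1$, and $t\le\sqrt\tau$, then
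\[
\big|\{q\in\Ball:D_t(q)>\tau^{1/4}\}\big|\le C\tau^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $\phi:\R\to\R$ be convex. The function $t^{-2}[\phi(\cdot+t)+\phi(\cdot-t)-2\phi]$ is the convolution of the measure $\phi''$ with a continuous probability density supported in $[-t,t]$. Its integral over $[x_0,x_1]$ is therefore at most the oscillation of $\phi'$ on $(x_0-t,x_1+t)$. We apply this to the restrictions of $\psi$ to the lines parallel to $e_l$ that meet $[-M,M]^d$. Since $\psi$ is $M$-Lipschitz, the first claim follows from Fubini's theorem.

Now let $\Pi$ be a polytope with at most $m$ vertices, within distance $\tau$ of $\K$. Then $|\psi-\psi_\Pi|\le C\tau$ on $[-M-2,M+2]^d$. On each of the lines above, $\psi_\Pi$ is piecewise affine with fewer than $m$ breakpoints. Remove from $[-M,M]$ the points at distance less than $2\sqrt\tau$ from a breakpoint. At most $m$ intervals $[x_0,x_1]$ remain, and $\psi_\Pi$ is affine on each $[x_0-2\sqrt\tau,x_1+2\sqrt\tau]$. Comparing with difference quotients of step $\sqrt\tau$, we see that the derivative of $\psi$ along the line is within $C\sqrt\tau$ of the slope of $\psi_\Pi$ on $[x_0-\sqrt\tau,x_1+\sqrt\tau]$.

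The removed points, over all lines and all $l$, form a set $E$ with $|E|\le C\sqrt\tau$. We have shown that $\int_{\Ball\setminus E}D_t\le C\sqrt\tau$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Combining the two effects}
For $\mathbf z=(z_0,\dots,z_N)\in A^{N+1}$ and $s>0$, define
\[
r(\mathbf z):=\min_{i\ne j}\|z_i-z_j\|,\qquad\Phi(\mathbf z,A):=r(\mathbf z)^s\,(1+w(A)).
\]
Maps act on $\mathbf z$ componentwise.

\begin{proposition}\label{p:drift}
There exist $N\geq1$, $\varepsilon>0$ and $s,\kappa\in(0,1)$, depending only on $d,H,M,a$, with the following property. Take any layer of accuracy $\delta$, any random map $f$ with $\Lip(f)\le(1+\varepsilon)/(1+\alpha)$, and any $\mathbf z\in A^{N+1}$. Then $F:=f\circ G$ satisfies
\[
\E\,\Phi(F(\mathbf z),F(A))\le\kappa\,\Phi(\mathbf z,A)+C\delta^{s/3}.
\]
\end{proposition}

\begin{proof}
Write $r,\Phi$ for the values before the layer and $r',\Phi'$ for those after it.
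\smallskip

\noindent\textbf{Step 1. Two pathwise bounds.} Let $z,z'$ be a closest pair in $\mathbf z$. Set $\rho=\max(r,\delta^{1/3})$ and $t=2\sqrt dM\rho$. Then $\|q_h(z)-q_h(z')\|_1\le t/2$, and Lemma \ref{l:osc} gives
\[
\|y_h(z)-y_h(z')\|\le4dM\rho\,D_t(q_h(z))+\frac{3\delta}{M\rho}.
\]
Using $\alpha\le M$ and \eqref{e:lambda}, we obtain
\begin{equation}\label{e:X}
r'\le\lambda\rho(1+X),\qquad X:=4dM^2\sum_hD_t(q_h(z))+3\delta^{1/3}.
\end{equation}
By \eqref{e:SF} and \eqref{e:wG}, we also have
\begin{equation}\label{e:Y}
1+w(F(A))\le(1+\varepsilon)(1+w(A))\,Y,\qquad Y:=\frac{1+\frac{w(G(A))}{1+\alpha}}{1+w(A)}\in[0,1].
\end{equation}

\noindent\textbf{Step 2. Moments of $X$.} Let $s_0=a/4$, and write $D=D_t(q_h(z))$. Lemma \ref{l:laplacian} gives $\PP(D>x)\le Cx^{-a}$, so that $\E D^{2s_0}\le C$. Since $x\mapsto x^{s_0}$ is subadditive, there is a constant $C_1$ such that
\begin{equation}\label{e:mom}
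\E(1+X)^{s_0}\le C_1\qquad\text{whenever }\delta\le1 .
\end{equation}
If $\K$ is $\tau$-polyhedral and $t\le\sqrt\tau\le1$, then the second part of Lemma \ref{l:laplacian} and the Cauchy--Schwarz inequality give
\[
\E D^{s_0}\le\tau^{s_0/4}+C\,\PP(D>\tau^{1/4})^{1/2}\le C\tau^{s_0/4}.
\]
We can therefore fix $\tau,\delta_*\in(0,1]$ such that
\begin{equation}\label{e:mom2}
\E(1+X)^{s_0}\le\lambda^{-s_0/2}
\end{equation}
whenever $\K$ is $\tau$-polyhedral, $t\le\sqrt\tau$ and $\delta\le\delta_*$.
\smallskip

\noindent\textbf{Step 3. The remaining constants.} Choose $N$ so large that any $N+1$ points of $\Ball$ contain two at distance at most $\sqrt\tau/(2\sqrt dM)$. Let $\eta$ be given by Lemma \ref{l:shrink} for this $\tau$, with $\eta\le1$, and decrease $\delta_*$ so that $\delta_*\le\eta$. Set $\eta'=\eta/(1+w(\Ball))$. Choose $s\in(0,s_0]$ with $C_1^{s/s_0}\le1+\eta'/2$. Finally, choose $\varepsilon\in(0,1/(2M)]$ such that
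\[
\kappa:=(1+\varepsilon)\max\big(\lambda^{s/2},\,1-\eta'/2\big)<1 .
\]

\noindent\textbf{Step 4. Conclusion.} We always have $\Phi'\le C$, which settles the case $\delta>\delta_*$. Assume that $\delta\le\delta_*$. If $r\le\delta^{1/3}$, then \eqref{e:X}--\eqref{e:mom} give $\E\Phi'\le C\delta^{s/3}$. Otherwise $\rho=r$, so $t\le\sqrt\tau$ by the choice of $N$, and
\[
\Phi'\le(1+\varepsilon)\,\lambda^s(1+X)^s\,Y\,\Phi .
\]
If $\K$ is $\tau$-polyhedral, then $\E(1+X)^s\le\lambda^{-s/2}$ by \eqref{e:mom2} and Jensen's inequality, and $Y\le1$. If it is not, then $\E Y\le1-\eta'$ by Lemma \ref{l:shrink}, and
\[
\E[(1+X)^sY]\le\E Y+\E(1+X)^s-1\le C_1^{s/s_0}-\eta'\le1-\eta'/2 .
\]
In both cases $\E\Phi'\le\kappa\Phi$.
\end{proof}

\section{Proofs of Theorems \ref{t:main} and \ref{t:meanfield}}\label{s:proofmain}

Take $N$ and $\varepsilon$ from Proposition \ref{p:drift}. Fix $\mathbf z^0\in A_0^{N+1}$ and let $\mathbf z^{k+1}=F^k(\mathbf z^k)$. We apply the proposition conditionally on $\F_k$, with the accuracy $\delta_k$ of Lemma \ref{l:accuracy}. This gives
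\[
\E\Phi(\mathbf z^{k+1},A_{k+1})\le\kappa\,\E\Phi(\mathbf z^k,A_k)+C\delta_k^{s/3}.
\]
Since $r\le Cr^s\le C\Phi$, there is $c_0>0$ such that, uniformly in $\mathbf z^0$,
\begin{equation}\label{e:key}
\E\,r(\mathbf z^k)\le C(\log n)e^{-c_0k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:meanfield}]
Let $\rho=e^{-c_0k/2}$ and $p=\mu_k^{\otimes(N+1)}(\{r>\rho\})$. Integrating \eqref{e:key} against $\mu_0^{\otimes(N+1)}$ gives $\E p\le C(\log n)\rho$. Let $u$ be the infimum of the $\mu_k$-mass left uncovered by $N$ closed balls of radius $\rho$. Draw $N+1$ independent points from $\mu_k$, one after another. Each is at distance more than $\rho$ from all earlier ones with conditional probability at least $u$. Hence $p\ge u^N$. Sending every point to the nearest of the $N$ centers, we get
\[
\inf_{\#\supp\,\nu\le N}W_1(\mu_k,\nu)\le2\rho+Cp^{1/N}.
\]
Here we have used that the centers may be taken in $\Ball$. We take expectations and apply Jensen's inequality.
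\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix $c_1>0$ with $2c_1\le c_0$, $3c_1\le1/M$ and $\lambda\le e^{-2c_1}$. By \eqref{e:key} and a union bound, with probability at least $1-Cn^{N+2}e^{-c_1k_0}$, any $N+1$ tokens include two at distance at most $\frac12e^{-c_1k_0}$ at layer $k_0$. On this event, take a maximal family of tokens whose mutual distances exceed $\frac12e^{-c_1k_0}$. It has at most $N$ members. Assigning each token to the nearest member, we obtain a partition into at most $N$ classes of diameter at most $e^{-c_1k_0}$.

We now show that this partition persists. Let $\theta_k=e^{-c_1k/2}$. The vectors of $\Ball$ that are not $\theta_k$-generic for the tokens at layer $k$ form an $\F_k$-measurable set of measure at most $Cn^2\theta_k$. By (A3), with probability at least $1-Cn^3e^{-ac_1k_0/2}$, all the queries $q_h^k(z_i^k)$ with $k\ge k_0$ are $\theta_k$-generic.

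Assume that both events hold. Let $i,i'$ be in the same class, and set $r_k=\|z_i^k-z_{i'}^k\|$. Suppose that $r_k\le e^{-c_1k}$ for some $k\ge k_0$. When $k_0\ge C\log n$ with $C$ large, Lemma \ref{l:generic} applies with $\xi=Me^{-c_1k/2}$, and gives
\[
r_{k+1}\le\lambda\Big(r_k+\frac{3M\log n}{\beta_k\theta_k}\Big)\le e^{-2c_1}\big(e^{-c_1k}+3M(\log n)e^{-2c_1k}\big)\le e^{-c_1(k+1)} .
\]
Hence $r_k\le e^{-c_1k}$ for all $k\ge k_0$. The same lemma bounds the $\ell^1$ distance between rows $i$ and $i'$ of $P_h^k$ by $2nMe^{-c_1k/2}$. The theorem follows with $c=ac_1/4$, after increasing $C$ to absorb the powers of $n$.
\end{proof}

\section{Proofs of Theorem \ref{t:leaders} and Proposition \ref{p:examples}}\label{s:proofleaders}

\subsection{Proof of Theorem \ref{t:leaders}}
By \eqref{e:scalar}, $\K_{k+1}\subset\K_k$, so $\K_k$ converges to $\K=\bigcap_k\K_k$. In particular (A1) holds with a larger $M$, and Lemma \ref{l:accuracy} applies with $\delta_k\to0$.

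Let $v$ be an extreme point of $\K$. Every subsequential limit of $A_k$ has convex hull $\K$, and so contains $v$. We can thus choose $p_k\in A_k$ with $F^k(p_k)\to v$. Now $F^k(p_k)$ is a convex combination of $p_k$ and the points $y_h^k(p_k)$, with coefficients bounded away from $0$. All accumulation points of these sequences lie in $\K$. Since $v$ is extreme,
\begin{equation}\label{e:relay}
F^k(p_k)\to v,\qquad p_k\to v,\qquad y_h^k(p_k)\to v .
\end{equation}
For $v'\in\K$, we have $\langle B_h^kp_k,y_h^k(p_k)-v'\rangle\ge-\delta_k$. Passing to the limit along subsequences proves \eqref{e:self}.

The nonzero extreme points therefore form a $\B$-packing. Let $v,v'$ be distinct points of any $\B$-packing. Let $u,u',e$ be the unit vectors in the directions of $v$, $v'$ and $v-v'$. For every $B\in\B$ we have $\langle Bu,e\rangle\ge0\ge\langle Bu',e\rangle$, and so
\[
\varsigma(\B)\le\max_{B\in\B}\langle Bu,e\rangle\le\max_{B\in\B}\langle B(u-u'),e\rangle\le M\|u-u'\|.
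\]
If $\varsigma(\B)>0$, comparing volumes gives
\begin{equation}\label{e:NB}
N(\B)\le(1+2M/\varsigma(\B))^d .
\end{equation}

Finally, consider tied weights. Let $Z$ be the set of all $(u,e,(Q_h,K_h)_h)$ such that $u,e$ are unit vectors and $\langle Q_hu,K_he\rangle=0$ for every $h$. For fixed $(u,e)$, these are $H$ nontrivial polynomial equations in disjoint sets of variables. So the real algebraic set $Z$ has dimension at most $(2d-2)+2Hdd'-H$. When $H\ge2d-1$, its projection on the $2Hdd'$-dimensional space of weights is a null set. Outside this projection, $\varsigma(\B)>0$.\qed

\subsection{Proof of Proposition \ref{p:examples}}
We first show that hardmax orbits with a margin are followed by the actual dynamics.

\begin{lemma}\label{l:shadow}
Consider the scalar dynamics with weights bounded as in Theorem \ref{t:leaders}. Let $\hat z_i^k$, for $i\in[n]$ and $k\geq0$, be points of a fixed ball such that
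\[
\hat z_i^{k+1}=\frac1{1+\alpha_k}\Big(\hat z_i^k+\sum_h\alpha_h^k\hat y_{h,i}^k\Big),\qquad\hat y^k_{h,i}\in\{\hat z_1^k,\dots,\hat z_n^k\}.
\]
Suppose that $\langle B_h^k\hat z_i^k,\hat y_{h,i}^k-\hat z_j^k\rangle\ge g>0$ whenever $\hat z_j^k\ne\hat y_{h,i}^k$. For every small $\eta>0$ there is $R>0$, depending only on $\eta,g,n$ and the bounds, such that $\max_i\|z_i^0/R-\hat z_i^0\|<\eta$ implies $\max_i\|z_i^k/R-\hat z_i^k\|\le2\eta$ for all $k$. Moreover, row $i$ of $P_h^k$ then gives total weight at most $ne^{-gR^2\beta_k/2}$ to the indices $j$ with $\hat z_j^k\ne\hat y^k_{h,i}$.
\end{lemma}

\begin{proof}
Let $\eta_k=\max_i\|z_i^k/R-\hat z_i^k\|$. If $\eta$ is small and $\eta_k\le2\eta$, the points $z_i^k/R$ satisfy the margin condition with $g/2$. This gives the bound on the weights, and hence $\eta_{k+1}\le\eta_k+Cne^{-gR^2\beta_k/2}$. For large $R$ these increments sum to less than $\eta$.
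\end{proof}

\begin{proof}[Proof of Proposition \ref{p:examples}]
(i) Take the vertices of a regular $n$-gon. By symmetry, $x_i^k=\rho_kx_i^0$ and $\rho_{k+1}=(1+c_k)\rho_k$. Here $c_k$ is the average of $\cos(2\pi j/n)$ with weights proportional to $e^{\rho_k^2\cos(2\pi j/n)}$. This average is positive and increases with $\rho_k$, so $\rho_k$ grows geometrically. By Lemma \ref{l:accuracy}, $0\le1-c_k\le(\log n)/\rho_k^2$, which is summable. Thus $\rho_k/2^k$ has a positive limit.

(ii) Write $u(\phi)=(\cos\phi,\sin\phi)$. Let $U_1,U_2\in\R^{2\times4}$ have columns $u(\phi_1),\dots,u(\phi_4)$, where $(\phi_1,\dots,\phi_4)$ equals $\frac\pi8(-1,3,1,-3)$ for $U_1$ and $\frac\pi8(3,-1,-3,1)$ for $U_2$. Consider first $B_h=U_h^\top U_h$. For each $l$, the function $\langle B_he_l,\cdot\rangle$ has $e_l$ as its unique maximizer on the simplex $\conv\{e_1,\dots,e_4\}$.

Set $\omega_+=\frac12(e_1+e_2)$, $\omega_-=\frac12(e_3+e_4)$ and $p_t=t\omega_++(1-t)\omega_-$. For both heads, $U_h\omega_\pm=\cos(\frac\pi4)\,u(\pm\frac\pi8)$. If $\frac12<t<1$, then $U_hp_t$ has argument in $(0,\frac\pi8)$. The unique maximizer of $\langle B_hp_t,\cdot\rangle$ on the simplex is then $e_3$ for $h=1$ and $e_4$ for $h=2$. Likewise, if $0<t<\frac12$, the maximizers are $e_1$ and $e_2$.

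Let $\lambda=1/(1+2\Delta t)$. The hardmax dynamics fixes $e_1,\dots,e_4$. It sends $p_t$ to $p_{\lambda t}$ if $t>\frac12$, and to $p_{\lambda t+1-\lambda}$ if $t<\frac12$. It therefore exchanges the values $t=1/(1+\lambda)$ and $t=\lambda/(1+\lambda)$. This periodic orbit of five tokens involves finitely many strict inequalities. They persist when we add a small positive multiple of $I_4$ to $B_1$ and $B_2$. By Lemma \ref{l:shadow}, for an open set of prompts, $z_5^k$ alternates between two disjoint closed balls. The fifth row of each $P_h^k$ concentrates alternately on two different indices.
\end{proof}

\section{Proof of Theorem \ref{t:packing}}\label{s:proofpacking}

The set $\B$ has positive Lebesgue measure, so it lies in no hyperplane of $\R^{d\times d}$. Hence $\varsigma(\B)>0$, and $N(\B)<\infty$ by \eqref{e:NB}. Almost surely, $\B$ is the set of accumulation points of the $B_h^k$. By Theorem \ref{t:leaders}, $\K$ is a polytope whose nonzero vertices form a $\B$-packing.

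Given (i), statement (ii) follows from Lemma \ref{l:shadow}. Indeed, place $n$ points on $S$ so as to cover it, and take $\hat y^k_{h,i}=\hat z_i^k=\hat z_i^0$. The margin is positive because $\B$ is compact.

To prove (i), fix a token $i$ and let $\Omega\subset\K$ be the set of accumulation points of $(z_i^k)_k$. Let $\lambda=1/(1+\alpha_0)$, so that $\beta_k=\lambda^{-2k}$, and let $M=\max_{B\in\B}\|B\|$. Let $\F_k$ be generated by the layers before $k$.
\smallskip

\noindent\textbf{Step 1. If $\Omega\ne\{0\}$, then $\Omega$ contains a nonzero vertex.} Let $U\subset\R^d$ and $W\subset\R^{d\times d}$ be open balls with rational centers and radii, such that $W$ meets $\B$, and let $L\ge1$. Given $\F_k$, the matrices of the next $L$ layers all lie in $W$ with a fixed positive probability. By the conditional Borel--Cantelli lemma, the following holds almost surely for all $U,W,L$. If $z_i^k\in U$ infinitely often, then infinitely often $z_i^k\in U$ and $B_h^{k+l}\in W$ for all $h$ and all $0\le l<L$.

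Let $p\in\Omega\setminus\{0\}$. Since $\B$ has positive measure, there is $B\in\B$ such that $\langle Bp,\cdot\rangle$ has a unique maximizer $v$ on $\K$. This vertex is nonzero, because $\langle Bp,v\rangle\ge\langle Bp,p\rangle>0$. Set $p_l=v+\lambda^l(p-v)$. By \eqref{e:self}, $v$ is also the unique maximizer of $\langle Bp_l,\cdot\rangle$ on $\K$. For each $L$, there is a sequence of layers $k$ along which $z_i^k\to p$ and $B_h^{k+l}\to B$ for all $h$ and all $l<L$. By Lemma \ref{l:accuracy} and induction on $l$, we have $z_i^{k+l}\to p_l$ along this sequence, for $l\le L$. So $p_L\in\Omega$ for every $L$, and $v\in\Omega$.
\smallskip

\noindent\textbf{Step 2. Nearby tokens stay together.} Fix $c>0$ and $0<\eta\le c/(3n+1)$. We claim that if $k_0$ is large enough, then for every stopping time $T\ge k_0$ the following holds outside an event of probability $C\eta$. If $T<\infty$, if $\|z_i^T-z_j^T\|\le(3n+2)\eta$, and if $\|z_i^l\|\ge c$ for $T\le l<k$, then
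\begin{equation}\label{e:together}
\|z_i^k-z_j^k\|\le\|z_i^T-z_j^T\|+\eta .
\end{equation}
Here $C$ may depend on $n$ and $c$, but not on $\eta$, $k_0$ or $T$.

Set $\theta=2M(3n+3)\eta$ and $\theta_l=\theta\lambda^{(l-T)/2}$. For unit vectors $u,e$, the variables $\langle B_h^lu,e\rangle$ have uniformly bounded densities. So outside an event of probability $C\eta$, the query $B_h^lz_i^l$ is $\theta_l$-generic for all $h$ and all $l\ge T$ with $\|z_i^l\|\ge c$. With $r_l=\|z_i^l-z_j^l\|$, we prove by induction on $l\in[T,k]$ that
\[
\lambda^{-(l-T)}r_l\le r_T+\eta\big(1-\lambda^{(l-T)/2}\big).
\]
This bound implies $Mr_l\le\theta_l/2$. Lemma \ref{l:generic} then gives $r_{l+1}\le\lambda r_l+3(\log n)\lambda^{2l}/\theta_l$. The left side thus increases by at most $3(\log n)\theta^{-1}\lambda^{2T-1}\lambda^{(l-T)/2}$. For large $k_0$ this is at most $\eta(1-\sqrt\lambda)\lambda^{(l-T)/2}$, which is the increase of the right side. The claim follows.
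\smallskip

\noindent\textbf{Step 3. A token that approaches a nonzero vertex converges to it.} Let $\mathcal E_{k_0}$ be the event that $\Omega$ contains a vertex $v$ with $\|v\|\ge3c$ such that, for every $k\ge k_0$, some token is within $\eta/2$ of $v$ at both layers $k$ and $k+1$. By \eqref{e:relay}, these events increase with $k_0$ to the event $\mathcal E$ that $\Omega$ contains a vertex of norm at least $3c$.

For each $\ell\in[n]$, set $o=z_\ell^{k_0}$ and define the stopping times
\[
T_*=\inf\{k\ge k_0:\|z_i^k-o\|\le\eta\},\qquad T_j=\inf\{k\ge T_*:\|z_j^k-o\|\le\eta\}\quad(j\in[n]).
\]
Discard the exceptional events of Step 2 for the $n^2$ times $T_j$ obtained in this way. On what remains of $\mathcal E_{k_0}$, choose $\ell$ with $\|o-v\|\le\eta/2$. Then $\|o\|\ge2c$ and $T_*<\infty$. Let $J_k=\#\{j:T_j<k\}$. We show by induction that
\begin{equation}\label{e:trap}
\|z_i^k-o\|\le(3J_k+1)\eta\qquad\text{for all }k\ge T_* .
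\end{equation}
This is true for $k=T_*$. Suppose that it holds up to layer $k$. Then $\|z_i^l\|\ge c$ for $T_*\le l\le k$. Choose a token $j$ that is within $\eta$ of $o$ at layers $k$ and $k+1$. We have $T_*\le T_j\le k$, and at layer $T_j$ the tokens $i$ and $j$ are at distance at most $(3J_{T_j}+2)\eta$. By \eqref{e:together},
\[
\|z_i^{k+1}-o\|\le(3J_{T_j}+4)\eta\le(3J_{k+1}+1)\eta,
\]
since $J_{k+1}\ge J_{T_j}+1$. This proves \eqref{e:trap}.

Letting $k_0\to\infty$, we conclude that
\[
\PP\big(\mathcal E\text{ holds and }\mathrm{diam}\,\Omega>2(3n+1)\eta\big)\le C\eta .
\]
Let $\eta\to0$, and then $c\to0$. Almost surely, if $\Omega$ contains a nonzero vertex, it contains nothing else. Together with Step 1, this proves (i).\qed

\part{Discussion and open questions}

\section{Outlook}

\subsection{Beyond the normalization (A2)}
Condition (A2) is what makes the Gaussian width nearly monotone. It excludes projection on the sphere, and it is too strong for heads that write into different subspaces, whose norms should not simply be added. We do not know whether the eventual number of clusters is bounded independently of $n$ under the weaker condition $\Lip(f^k)\le\lambda<1$, when the value matrices are perturbed as well.

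\subsection{Tokens near the origin}
Without a query bias, (A3) fails for tokens close to the origin. This is why Proposition \ref{p:noise}(b) places the prompt in a half-space. For bias-free dynamics and prompts that surround the origin, we have bounded the number of leaders under the criterion of Theorem \ref{t:leaders}. We have bounded the number of clusters only in the setting of Theorem \ref{t:packing}, and without a rate.

\subsection{Tied weights}
With tied weights and sufficiently many generic heads, the limiting hull has boundedly many vertices. Away from ties, the remaining tokens then follow a piecewise affine contraction, which can have periodic orbits by Proposition \ref{p:examples}. It remains open whether almost every prompt leads to a periodic regime, and how many clusters this regime typically has.

\end{document}
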